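\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,listings}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\fma}{\mathtt{fma}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\need}{\operatorname{need}}
\newcommand{\Ot}{\widetilde{O}}

\title{Bitwise operations on $p$-bit integers using $\Ot(\sqrt p)$ multiply-adds in precision-$p$ floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Floating-point arithmetic has no bitwise operations.
Without lookup tables, the AND of two $p$-bit integers held in precision-$p$ floating-point numbers is usually obtained by peeling off one bit at a time.
Short arithmetic formulas for AND have been published, but their intermediate values are exponentially long.

We show that $O(\sqrt p\log^{7/2}p)$ fused multiply-adds suffice, in the same precision.
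The code is straight-line, uses precomputed constants, and needs neither division nor comparison.
More generally, any Boolean circuit of fan-in two, size $s$ and depth $d$ can be evaluated on packed inputs by $\Ot(s/\sqrt p+d)$ fused multiply-adds.
For the product of a fixed $N\times N$ bit matrix by a vector, with $N\le p$, we obtain $\Ot(1+N^2/p)$, which is optimal in the worst case up to logarithmic factors.
In contrast, AND requires $\Omega(p/\log p)$ instructions if every multiplication has a constant factor.
The lower bounds assume a polynomial exponent range.
All results are asymptotic in~$p$.
\end{abstract}

\section{Introduction}
An integer instruction that is missing from a processor can sometimes be obtained from its floating-point unit.
Monniaux and Pain~\cite{MP} did so for division: they replaced a bit-serial loop with a short straight-line sequence built around the fused multiply-add.
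Division is a favorable case, since a quotient is the rounded value of a smooth function, and Newton's iteration applies.
Bitwise AND, population count, bit permutations and carry-less multiplication have no such interpretation.
Can the floating-point unit replace these instructions too, at a cost far below one operation per bit?

There is a good reason to expect that it cannot.
Additions and multiplications treat a number as a whole, and a rounding cuts it at a single position.
Extracting every other bit of a $p$-bit number seems to require $p$ cuts.
We prove that this intuition is right, up to a logarithmic factor, for programs that multiply only by constants.

It is wrong for general programs.
We show that a logarithmic number of fused multiply-adds can do the work of about $\sqrt p$ Boolean gates, \emph{with arbitrary wiring between them}.
It follows that every $p$-bit instruction with a circuit of quasi-linear size and polylogarithmic depth can be emulated by $\Ot(\sqrt p)$ fused multiply-adds in precision~$p$.%
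\footnote{The notation $\Ot$ hides a fixed power of the logarithm of the parameters.}
This covers all the instructions named above.
We know of no published bound of the form $O(p^{1-\delta})$, $\delta>0$, even for AND.

We store bits as the residues of one integer modulo many small primes, so that a modular multiplication performs many ANDs at once.
This much is classical.
The difficulties are to move bits from one prime to another, and to bring a binary number into this form, without visiting the primes one by one.
We solve both by lifting all the residues simultaneously to high powers of their primes.
A fraction with such a denominator can approximate any real number, and so a single truncation then yields an arbitrary weighted sum of the stored bits.
For $n$ bits this needs numbers of about $n^2$ bits, whence the square root.

\section{Emulation Algorithms}\label{sec:algorithms}
The floating-point numbers are the $m2^e$, where $m$ and $e$ are integers with $|m|<2^p$ and $|e|\le E$.
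We assume that $p$ is large enough and that $p\le E\le p^{O(1)}$.
The only instruction is $\fma(x,y,z)$, which returns a floating-point number nearest to $xy+z$, under any fixed rule for ties.

A \emph{program} is a finite sequence of such instructions.
Their operands are inputs, floating-point constants or earlier results, and some of the results are designated as outputs.
Overflow is not allowed: $|xy+z|$ never exceeds the largest floating-point number.
Input and output bit strings are \emph{packed}, $p$ bits per number, as integers in $[0,2^p)$.

\begin{theorem}\label{thm:circuit}
Consider a Boolean circuit of fan-in two, depth $d\ge1$ and size $s$, counting inputs, gates and outputs.
Its function is computed by a program of
\[
O\left(\Bigl(\frac{s\log^{3/2}p}{\sqrt p}+d\Bigr)\log p\,\log(sp)\right)
\]
instructions, which can be constructed in time polynomial in $s$ and~$p$.
\end{theorem}

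Thus AND, OR, XOR and every fixed permutation of $p$ bits take $O(\sqrt p\log^{7/2}p)$ instructions.
The usual circuits for population count, leading-zero count, variable rotation and carry-less multiplication~\cite{Sch} give $\Ot(\sqrt p)$ instructions.
For densely wired operations we do better than Theorem~\ref{thm:circuit}, and the bound is nearly optimal.

\begin{theorem}\label{thm:dense}
Let $1\le N\le p$.
Fix an $N\times N$ matrix $(m_{ji})$ with entries in $\{0,1\}$, and $N$ functions $g_j:\mathbb N\to\{0,1\}$.
The map that sends $N$ bits $x_i$ to the $N$ bits $g_j(\sum_i m_{ji}x_i)$ is computed by a program of
\[
O\left(\log^2p+\frac{N^2\log^5p}{p}\right)
\]
instructions.
Some matrices require $\Omega(N^2/p)$ instructions, even when every $g_j$ is reduction modulo~$2$.
\end{theorem}

Products of two variables are essential to these speedups.

\begin{theorem}\label{thm:linear}
Suppose that a program computes the AND of two $p$-bit integers, and that in each of its instructions $\fma(x,y,z)$ at least one of $x,y$ is a constant.
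Then it has $\Omega(p/\log p)$ instructions.
\end{theorem}

We present the algorithms in terms of \emph{integer operations}: addition, subtraction, multiplication, and floor quotient (\texttt{div}) or nonnegative remainder (\texttt{mod}) by a positive \emph{constant}.
A computation has \emph{width} $V$ if all its inputs, constants and results have absolute value less than~$2^V$.
Section~\ref{sec:float} translates these operations into fused multiply-adds.
In the listings, all loops are unrolled and all powers are precomputed.
We write $\bit_j(x)$ for the binary digit of weight $2^j$ in~$x$.

\subsection{Lanes}
Let $n\ge2$ be a parameter, which will be chosen close to $\sqrt p$.
Let $H=2^h$ be the least power of two such that $H\ge2(n+1)h$ and the interval $(H/2,H)$ contains at least $n$ primes.
By the prime number theorem, $H=O(n\log n)$ and $h=\Theta(\log n)$.
Choose $n$ of these primes, $q_0,\dots,q_{n-1}$, and let $Q$ be their product.
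Then
\begin{equation}\label{eq:sizes}
(n+1)h<q_i<2^h,\qquad 2^n<Q<2^{nh}.
\end{equation}

A \emph{vector} is an integer $y\in[0,Q)$.
Its \emph{lane} $i$ holds the value $y[i]=y\bmod q_i$.
By the Chinese remainder theorem, the lanes can be prescribed independently and determine~$y$.
We write $\epsilon_i$ for the vector with $1$ in lane $i$ and $0$ elsewhere.

A \emph{bit vector} is a vector all of whose lanes hold $0$ or $1$.
If $y$ and $y'$ are bit vectors, then $(1-yy')\bmod Q$ is their lanewise NAND.
Every lanewise Boolean operation on two bit vectors therefore takes $O(1)$ integer operations.

\subsection{Moving Bits Between Lanes}
Fix weights $c_0,\dots,c_{n-1}$, which are integers in $[0,Q)$.
Algorithm~\ref{alg:wsum} takes a bit vector $y$ and returns the integer $\sum_i c_i\,y[i]$.
Its constants are $R=nQ$, the least power of two $k$ such that $(H/2)^k\ge nR$, and
\[
A=\sum_{i<n}a_i\,(Q/q_i)^k,\qquad\text{where}\quad a_i=\bigl\lceil c_iq_i^k/R\bigr\rceil .
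\]
The loop makes each stored bit valid modulo $q_i^k$.
Multiplication by $A$ then attaches to that bit the fraction $a_i/q_i^k$, which is very close to $c_i/R$.

\begin{algorithm}
\caption{Weighted sum of the lanes of a bit vector}\label{alg:wsum}
\begin{lstlisting}
wsum(c, y) {
  z = y;
  repeat log2(k) times
    z = (3*z*z - 2*z*z*z) mod Q^k;
  return (R * ((z*A) mod Q^k)) div Q^k;
}
\end{lstlisting}
\end{algorithm}

Here is an example, with parameters smaller than those prescribed above.
Take the primes $3,5$, the weights $1,2$, and $R=4$, $k=2$, so that $A=192$.
The vector $y=6$ holds the bits $0,1$.
It lifts to $z=126$, then $zA\bmod225=117$, and the result is $\lfloor4\cdot117/225\rfloor=2$.

The weights may themselves be vectors.
Given a fixed $n\times n$ matrix $D$ with entries in $\{0,1\}$, take $c_i=(\sum_jD_{ji}\epsilon_j)\bmod Q$ and define
\[
\mathtt{matmul}(D,y)=\mathtt{wsum}(c,y)\bmod Q .
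\]
Lane $j$ of this vector holds exactly $\sum_iD_{ji}\,y[i]$, since that sum is at most $n<q_j$.
When each row of $D$ contains at most one $1$, we call this operation a \emph{move}.
A move can permute, duplicate and clear lanes in any fixed pattern.
In particular, $\mathtt{shift}(y,b)$ is the move that sends lane $j$ to lane $j+b$ whenever $j+b<n$, and clears the other lanes.

\subsection{Table Lookup in All Lanes}
Fix a function $\varphi_i:\{0,\dots,q_i-1\}\to\{0,1\}$ for each lane.
Algorithm~\ref{alg:lookup} takes any vector $y$ and returns the bit vector whose lane $i$ holds $\varphi_i(y[i])$.

Modulo $q_i$, the function $\varphi_i$ is a polynomial of degree less than $q_i<H$.
Combining the coefficients of these polynomials gives vectors $f_0,\dots,f_{H-1}$ such that, for all $y$ and~$i$,
\begin{equation}\label{eq:interpolation}
\sum_{t<H}f_t\,y^t\equiv\varphi_i(y[i])\pmod{q_i}.
\end{equation}
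The algorithm obtains this sum as one digit of a product in base~$B$.
Its constants are $B=HQ^{h+1}$ and $C=\sum_{t<H}f_tB^t$.

\begin{algorithm}
\caption{Lookup of a separate table in each lane}\label{alg:lookup}
\begin{lstlisting}
lookup(phi, y) {
  z = y;  P = 1;
  for (j = 0; j < h; j++) {
    P = P * (B^(2^j) + z);
    z = (z*z) mod Q;
  }
  return (((P*C) div B^(H-1)) mod B) mod Q;
}
\end{lstlisting}
\end{algorithm}

\subsection{From Binary Numbers to Lanes}
A bit vector is turned into a binary number by \texttt{wsum} with the weights $c_i=2^i$.
The opposite conversion is harder.
An integer $x\in[0,2^n)$ is already a vector, but its lanes hold its residues, whereas we want its binary digits.
Algorithm~\ref{alg:unpack} rebuilds $x$ from its residues by a binary addition performed inside the lanes:
\begin{enumerate}
\item write $x$ modulo $2^n$ as a sum of constants, each selected by a bit that we can compute;
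\item count the ones in each column of this addition, with one lane per column;
\item propagate the carries.
\end{enumerate}
For $0\le b<h$ and $0\le i<n$, the constants to be added are
\[
K_{b,i}=2^b\epsilon_i\bmod Q,\qquad K'_b=(-2^bQ)\bmod2^n .
\]
Let $K_b$ be the list of weights $(K_{b,i})_{i<n}$.
Let $D_b$ be the matrix whose entry $(j,i)$ is $\bit_j(K_{b,i})$, and let $G_b$ be the bit vector whose lane $j$ holds $\bit_j(K'_b)$.

\begin{algorithm}
\caption{Conversion of an $n$-bit integer into a bit vector}\label{alg:unpack}
\begin{lstlisting}
unpack(x) {
  X = 0;  v = 0;
  for (b = 0; b < h; b++) {
    z_b = lookup(bit_b, x);
    X = X + wsum(K_b, z_b);
  }
  kappa = X div Q;
  for (b = 0; b < h; b++)
    v = (v + matmul(D_b, z_b) + bit_b(kappa)*G_b) mod Q;
  for (b = 0; b < h; b++)
    u_b = shift(lookup(bit_b, v), b);
  return add(u_0, ..., u_(h-1));
}
\end{lstlisting}
\end{algorithm}

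Here \texttt{add} reads each bit vector $u$ as the number $\sum_j2^ju[j]$, and returns the sum of these numbers modulo $2^n$ in the same form.
It consists of $h-2$ carry-save stages followed by a parallel-prefix adder~\cite{KS} with $O(\log n)$ stages.
Each stage uses a constant number of lanewise Boolean operations and shifts.

\subsection{Arbitrary Circuits}\label{sec:circuits}
Rewrite the circuit with NAND gates, and append a double negation to each output so that the outputs form a separate last level.
Size and depth grow by constant factors.

Split each level into \emph{batches} of at most $n$ nodes.
On the input and output levels, the batches are consecutive pieces of the packed numbers.
This gives $L=O(s/n+d)$ batches, which we order by level and pad with empty batches so that $L$ is a power of two.
Order the nodes by batch, and then by position within the batch.

For an interval $I$ of $\ell$ consecutive batches, let $\need(I)$ be the ordered list, without repetition, of the nodes before $I$ that feed a gate in~$I$.
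It has at most $2n\ell$ entries.
We store their values consecutively in at most $2\ell$ bit vectors.
From these, the following recursive procedure computes one bit vector for each batch of~$I$.
\begin{itemize}
\item If $I$ is a single input batch, apply \texttt{unpack} to the corresponding piece of the input.
\item If $I$ is a single batch of gates, use moves to assemble the vector of their left operands and the vector of their right operands, and take the lanewise NAND.
\item Otherwise, split $I$ into halves $I_1$ and $I_2$.
Extract $\need(I_1)$ from $\need(I)$ and evaluate $I_1$.
Then extract $\need(I_2)$ from $\need(I)$ followed by the batches of $I_1$, and evaluate $I_2$.
\end{itemize}
We start with the interval of all batches, whose list is empty, and finish by converting the output batches to binary.
The recursion depends only on the circuit, so it unrolls into straight-line code.

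\section{Proof of Correctness}
We first prove the algorithms correct over the integers, keeping track of operation counts and widths.
We then show that floating-point arithmetic executes them exactly.

\subsection{Weighted Sums}
\begin{lemma}\label{lem:wsum}
On a bit vector $y$, Algorithm~\ref{alg:wsum} returns $S=\sum_ic_i\,y[i]$.
It uses $O(h)$ integer operations and has width $O(n^2h)$.
\end{lemma}

\begin{proof}
Put $\psi(z)=3z^2-2z^3$.
We have $\psi(z)=z^2(3-2z)$ and $1-\psi(z)=(1-z)^2(1+2z)$.
Hence, for $b\in\{0,1\}$, the congruence $z\equiv b\pmod{q_i^j}$ implies $\psi(z)\equiv b\pmod{q_i^{2j}}$.
Reduction modulo $Q^k$ preserves this congruence as long as $2j\le k$.
After the loop, therefore, $z\equiv y[i]\pmod{q_i^k}$ for every~$i$.

Multiplying by $(Q/q_i)^k$ gives $z(Q/q_i)^k\equiv y[i](Q/q_i)^k\pmod{Q^k}$.
Thus
\[
zA\equiv Q^k\sigma\pmod{Q^k},\qquad\text{where}\quad\sigma=\sum_iy[i]\,\frac{a_i}{q_i^k}.
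\]
By the choice of $a_i$ and $k$,
\[
0\le\frac{a_i}{q_i^k}-\frac{c_i}{R}<\frac1{q_i^k}\le\frac1{nR}.
\]
Since also $S<nQ=R$, we obtain
\[
\frac SR\le\sigma<\frac{S+1}R\le1 .
\]
Consequently $zA\bmod Q^k=Q^k\sigma$, and the returned value is $\lfloor R\sigma\rfloor=S$.

Finally, $nR=n^2Q<H^{n+2}\le(H/2)^{2n+4}$, so $k\le4n+8$.
The loop has $O(h)$ iterations, and all numbers have $O(k\log Q)=O(n^2h)$ bits.
\end{proof}

\subsection{Table Lookup and Conversion}
\begin{lemma}\label{lem:lookup}
On a vector $y$, Algorithm~\ref{alg:lookup} returns the bit vector with lanes $\varphi_i(y[i])$.
It uses $O(h)$ integer operations and has width $O(n^2h^3)$.
\end{lemma}

\begin{proof}
At the start of iteration $j$, the variable $z$ holds $y_j=y^{2^j}\bmod Q$.
For $0\le t<H$, let $w_t$ be the product of those $y_j$ for which $\bit_j(t)=1$.
Then $w_t\equiv y^t\pmod Q$ and $0\le w_t<Q^h$.
At the end of the loop,
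\[
P=\prod_{j<h}\bigl(B^{2^j}+y_j\bigr)=\sum_{t<H}w_tB^{H-1-t}.
\]
Expand $PC$ as a polynomial in~$B$.
Each coefficient is a sum of at most $H$ products $f_tw_{t'}$, so it lies in $[0,HQ^{h+1})=[0,B)$.
The coefficients are therefore the digits of $PC$ in base~$B$.
The digit of weight $B^{H-1}$ is $\sum_tf_tw_t$, which is congruent to $\varphi_i(y[i])$ modulo $q_i$ by~\eqref{eq:interpolation}.

All numbers are less than $B^{2H}$.
Since $H=O(nh)$ and $\log B=O(nh^2)$, the width is $O(n^2h^3)$.
\end{proof}

\begin{lemma}\label{lem:unpack}
On an integer $x\in[0,2^n)$, Algorithm~\ref{alg:unpack} returns the bit vector with lanes $\bit_j(x)$.
It uses $O(h^2)$ integer operations and has width $O(n^2h^3)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sizes}, $x$ is a vector and each $x[i]$ has at most $h$ bits.
Lemma~\ref{lem:lookup} gives $z_b[i]=\bit_b(x[i])$.
By Lemma~\ref{lem:wsum},
\[
X=\sum_{b<h}\sum_{i<n}z_b[i]\,K_{b,i}\equiv\sum_{i<n}x[i]\,\epsilon_i\equiv x\pmod Q .
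\]
Moreover $0\le X<nhQ$.
Thus $x=X-\kappa Q$, where $\kappa=\lfloor X/Q\rfloor$ satisfies $0\le\kappa<nh<2^h$.
It follows that
\begin{equation}\label{eq:addition}
x\equiv\sum_{b<h}\Bigl(\sum_{i<n}z_b[i]\,K_{b,i}+\bit_b(\kappa)\,K'_b\Bigr)\pmod{2^n}.
\end{equation}

For $j<n$, the number of ones in column $j$ of this addition is
\[
v_j=\sum_{b<h}\Bigl(\sum_{i<n}z_b[i]\,\bit_j(K_{b,i})+\bit_b(\kappa)\,\bit_j(K'_b)\Bigr).
\]
The second loop computes a vector $v$ with $v\equiv v_j\pmod{q_j}$.
Since $0\le v_j\le(n+1)h<q_j$, we have $v[j]=v_j$, and $v_j$ has at most $h$ bits.
Hence~\eqref{eq:addition} becomes
\[
x\equiv\sum_{j<n}2^jv_j=\sum_{b<h}\ \sum_{j<n}2^{j+b}\,\bit_b(v_j)\pmod{2^n}.
\]
The lanes of $u_b$ hold the low $n$ binary digits of the inner sum.
Therefore \texttt{add} returns the binary digits of~$x$.

Including those in \texttt{add}, there are $O(h)$ calls to \texttt{wsum} and \texttt{lookup}, and $O(h)$ other operations.
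The bounds follow from Lemmas~\ref{lem:wsum} and~\ref{lem:lookup}.
\end{proof}

\subsection{Circuit Evaluation}
\begin{lemma}\label{lem:circuit}
The procedure of Section~\ref{sec:circuits} computes the output pieces from the input pieces.
It uses $O\bigl((s/n+d)\,h\,(h+\log s)\bigr)$ integer operations and has width $O(n^2h^3)$.
\end{lemma}

\begin{proof}
The gates of a batch lie on one level, so all their operands belong to the list $\need$ of that batch.
This list occupies at most two bit vectors.
Each of the two operand vectors is therefore the sum, modulo $Q$, of at most two moves that fill disjoint sets of lanes.

Now let $I$ consist of $\ell>1$ batches.
Every node of $\need(I_1)$ is in $\need(I)$.
Every node of $\need(I_2)$ is either in $\need(I)$ or in a batch of $I_1$.
Both extractions thus select a subsequence, in order, from $O(\ell)$ source vectors.
The entries selected from one source vector are consecutive in the target list, and there are at most $n$ of them.
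They fall into at most two target vectors.
Each extraction therefore takes $O(\ell)$ moves and additions modulo~$Q$.
Correctness follows by induction on~$\ell$.
Unused lanes are never selected, and receive weight zero in the final conversion.

Each level of the recursion makes $O(L)$ moves, and there are $O(\log s)$ levels.
This costs $O(Lh\log s)$ operations.
The input and output conversions cost $O(Lh^2)$.
\end{proof}

\subsection{Correspondence with Floating-Point Numbers}\label{sec:float}
It remains to implement the integer operations.
We use two standard devices: rounding to an integer by adding a large constant~\cite{Handbook}, and division by a constant through multiplication~\cite{GM}.

\begin{lemma}\label{lem:float}
Let $p\ge24$.
Each of the following is computed exactly by $O(1)$ instructions, whatever the rule for ties:
\begin{enumerate}
\item $\lfloor x/2^j\rfloor$ and $x\bmod2^j$, for an integer $x$ with $|x|<2^p$ and a fixed $j$ with $2\le j\le p-3$;
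\item any integer operation of width $V\le p/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
An instruction is exact whenever its true result is an integer of absolute value less than~$2^p$.
This covers sums, differences and products.
It also gives a remainder once the quotient is known.

For the first claim, let $M=3\cdot2^{p-2}$.
The floating-point numbers in $[2^{p-1},2^p]$ are exactly the integers of that interval.
Since $|x2^{-j}|<2^{p-2}$, the number $x'=\fma(x,2^{-j},M)-M$ is an integer within $1/2$ of $x2^{-j}$.
Then $r=x-2^jx'$ is computed exactly, $|r|\le2^{j-1}$, and
\[
\lfloor x/2^j\rfloor=x'+\lfloor r/2^j\rfloor .
\]
Next,
\[
t=\fma\bigl(r,\,2^{-j},\,2^{-j-1}-\tfrac12\bigr)=\frac{2r+1-2^j}{2^{j+1}}
\]
is exact, as its numerator has absolute value at most $2^{j+1}<2^p$.
Its distance from $\lfloor r/2^j\rfloor$ is at most $1/2-2^{-j-1}$.
Adding $M$ to $t$ and then subtracting $M$ therefore gives $\lfloor r/2^j\rfloor$.

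For the second claim, only the quotient by a constant $c\in[1,2^V)$ is left.
Put $U=V+2$.
By adding the fixed multiple $c\lceil2^V/c\rceil$ of $c$ to the dividend, and correcting the quotient afterwards, we may assume that the dividend $x$ lies in $[0,2^U)$.
Let $\mu=\lceil2^{2U}/c\rceil$.
Then
\[
\frac xc\le\frac{x\mu}{2^{2U}}<\frac xc+2^{-U}<\frac{x+1}c ,
\]
so $\lfloor x/c\rfloor=\lfloor x\mu/2^{2U}\rfloor$.
The first claim applies, because $x\mu<2^{3U}\le2^p$ and $2U\le p-3$.
\end{proof}

\section{Cost Evaluation}
The costs of the routines are as follows.

\begin{center}
\begin{tabular}{lrr}
Routine & Integer operations & Width\\
\hline
Lanewise Boolean operation & $O(1)$ & $O(n\log n)$\\
\texttt{wsum}, \texttt{matmul}, move & $O(\log n)$ & $O(n^2\log n)$\\
\texttt{lookup} & $O(\log n)$ & $O(n^2\log^3n)$\\
\texttt{unpack} & $O(\log^2n)$ & $O(n^2\log^3n)$\\
\end{tabular}
\end{center}

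We now set
\begin{equation}\label{eq:n}
n=\bigl\lfloor\gamma\sqrt p/\log^{3/2}p\bigr\rfloor,
\end{equation}
where the constant $\gamma>0$ is small enough for all widths to be at most $p/4$.
By Lemma~\ref{lem:float}, each integer operation then costs $O(1)$ instructions.

\subsection{General Circuits}
\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
The first part of Lemma~\ref{lem:float} cuts the packed inputs into pieces of at most $n$ bits, with $O(1)$ instructions per piece.
The output pieces are joined by exact multiply-adds.
In between, we apply Lemma~\ref{lem:circuit}.
Substituting~\eqref{eq:n} and $h=O(\log p)$ gives the stated bound.

The constants have $O(p)$ bits.
They are obtained by listing primes below $H$, interpolation, Chinese remaindering and integer arithmetic, all of which take polynomial time.
\end{proof}

\subsection{Dense Matrices}
\begin{proof}[Proof of Theorem~\ref{thm:dense}]
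Let $r=\lceil N/n\rceil$.
Convert the input into $r$ bit vectors, and cut the matrix into $r^2$ blocks of size $n\times n$, padding with zeros.
We treat each row of blocks separately.

For each of its $r$ blocks, \texttt{matmul} computes the partial sums, and $h$ lookups extract their binary digits.
This costs $O(rh^2)$.
All partial sums for row $j$ of the matrix lie in the same lane.
Ripple-carry adders made of lanewise operations therefore give the binary digits of the full sums $S_j=\sum_im_{ji}x_i$, at cost $O(r\log p)$.

It remains to apply the functions $g_j$.
Let $\nu$ be the largest power of two not exceeding $n$, and write $S_j=\nu\alpha_j+\beta_j$ with $0\le\beta_j<\nu$.
Since $\nu$ is smaller than every prime $q_i$, a linear combination of the bit vectors for the low digits is a vector holding the~$\beta_j$.
For each of the $O(r)$ integers $\alpha\in[0,N/\nu]$, one lookup gives the bits $g_j(\nu\alpha+\beta_j)$.
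Another $O(\log p)$ lanewise operations keep these bits only in the lanes where $\alpha_j=\alpha$.
The OR over all $\alpha$ is the required result, which we convert to binary.

The total is $O(r^2\log^2p)$ instructions.
With~\eqref{eq:n}, this is the stated upper bound.

For the lower bound, suppose that all $2^{N^2}$ linear maps on $\mathbb F_2^N$ have programs of at most $T$ instructions.
We may assume $1\le T\le p^2$.
Each operand can be chosen in at most $1+T+2^{p+1}(2E+1)=2^{O(p)}$ ways.
There are thus $2^{O(pT)}$ such programs, and $T=\Omega(N^2/p)$.
\end{proof}

The same count applies to straight-line code with any fixed finite set of $p$-bit instructions.
For the hardest matrices, adding bitwise instructions to the floating-point unit therefore saves at most a polylogarithmic factor.

\subsection{Multiplication by Constants Only}
\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Fix the second input to the mask whose ones occupy the even positions.
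The program then computes the function $f$ that keeps the even-position bits of $x\in[0,2^p)$.
Let $T$ be its length.

When an instruction rounds a real number $t$, its result is a multiple of $2^e$ of the form $t+2^e\delta$, for some integer $e\in[-E,E]$ and some $\delta\in[-\frac12,\frac12]$.
Classify the inputs $x$ by recording, for every instruction, the exponent $e$ and which third of $[-\frac12,\frac12]$ contains~$\delta$.
With $\Gamma=3(2E+1)$, some class $\mathcal C$ has at least $2^p/\Gamma^T$ elements.

Let $x_1,x_2,x_3,x_4\in\mathcal C$ satisfy $x_1+x_2=x_3+x_4$.
We claim that every value $v$ in the program satisfies
\begin{equation}\label{eq:quadruple}
v(x_1)+v(x_2)-v(x_3)-v(x_4)=0 .
\end{equation}
This holds for the inputs and the constants.
If it holds for the operands of an instruction, then it holds for the unrounded result, because one factor is constant.
For the rounded result, the left side of~\eqref{eq:quadruple} is therefore $2^e(\delta_1+\delta_2-\delta_3-\delta_4)$.
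This is a multiple of $2^e$ of absolute value at most $\frac23\,2^e$, so it is zero.
The claim follows by induction.

In particular, \eqref{eq:quadruple} holds for $f(x)$, and hence for $(x-f(x))/2$.
Both functions take values whose base-$4$ digits are $0$ or $1$, so adding two such values causes no carry.
For every $j<p$, we conclude that
\[
\bit_j(x_1)+\bit_j(x_2)=\bit_j(x_3)+\bit_j(x_4).
\]
This equation has six solutions.
Hence at most $6^p$ quadruples in $\mathcal C$ satisfy $x_1+x_2=x_3+x_4$.

On the other hand, $x_1+x_2$ takes fewer than $2^{p+1}$ values.
By the Cauchy--Schwarz inequality, there are at least $|\mathcal C|^4/2^{p+1}$ such quadruples.
Combining the two estimates gives $\Gamma^{4T}\ge\frac12(4/3)^p$.
Since $\Gamma=p^{O(1)}$, we have $T=\Omega(p/\log p)$.
\end{proof}

\section{Related Work}
Bitwise operations are easy to emulate if large tables and indexed loads are available.
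Tables of size polynomial in $p$ give $O(p/\log p)$ operations, and tables of exponential size give a constant number; see Grandjean and Jachiet~\cite{GJ}.

They are also easy to emulate if numbers may be arbitrarily long.
Mazzanti~\cite{Maz} showed that all Kalm\'ar elementary functions are terms built from addition, truncated subtraction, quotient and exponentiation, and Shunia and Prunescu~\cite[App.~A.2]{SP} give an explicit term for AND.
The intermediate values in these terms are exponentially long.
Volkov~\cite{Vol} retains AND as a primitive in his bases for smaller classes, and notes that Mazzanti's method of eliminating it does not carry over.
L\"urwer-Br\"uggemeier and Ziegler~\cite{LZ} evaluate any finite table in a constant number of arithmetic operations.
Their constants are at least as long as the table, so in precision $p$ this handles $O(\log p)$ input bits at a time.

Our ingredients have been used elsewhere.
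Computing in parallel on Chinese remainders is standard in homomorphic encryption~\cite{SV}.
There, data move between lanes through ring automorphisms, which allows general circuits to be evaluated in packed form~\cite{GHS}.
The ring $\mathbb Z/Q\mathbb Z$ has no nontrivial automorphism, and Algorithm~\ref{alg:wsum} is our substitute.
The polynomial $3z^2-2z^3$ is the classical lift of idempotents, known in circuit complexity as a modulus-amplifying polynomial~\cite{BT}.
Scaling an amplified residue so that it can be read off a binary expansion goes back to Green et al.~\cite{GKRST}.

Algorithm~\ref{alg:lookup} adapts the packed polynomial evaluation described in~\cite{LZ}, which is due to Mansour, Schieber and Tiwari and to Bshouty.
We replace its division by a product, and reduce the powers modulo $Q$ to keep the width nearly quadratic.
Algorithm~\ref{alg:unpack} follows the usual parallel reconstruction from residues~\cite{BCH}.
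The proof of Theorem~\ref{thm:linear} uses the standard additive-energy argument~\cite{TV}.
Our contribution is to obtain arbitrary wiring and binary conversion from these tools in nearly quadratic width, and to derive the resulting bounds at fixed precision.

\section{Conclusion and Perspectives}
The replacement of bit-serial loops by floating-point code is not limited to operations that approximate smooth functions.
With fused multiply-adds alone, and without increasing the precision, every Boolean circuit with enough parallelism can be evaluated at a rate of nearly $\sqrt p$ gates per instruction.
The logarithmic factors are large, and our algorithms bring no gain in \emph{binary64}.
The proofs have not been checked in a proof assistant.

We have not shown that the exponent $1/2$ is optimal for AND: Theorem~\ref{thm:linear} concerns restricted programs, and the lower bound of Theorem~\ref{thm:dense} concerns dense matrices.
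The counting argument does show that a polylogarithmic \texttt{matmul} for arbitrary matrices cannot act on more than $\Ot(\sqrt p)$ lanes.
A better exponent by this method would need moves tailored to particular permutations.

Theorem~\ref{thm:circuit} also limits the lower bounds one can expect to prove.
If a function on $p$ bits requires $p^{1/2+\varepsilon}$ fused multiply-adds, then, for large $p$, it has no Boolean circuit of size $p^{1+\varepsilon/2}$ and depth $\sqrt p$.
Proving such a bound for an explicit function would thus establish a polynomially superlinear circuit lower bound.

\begin{thebibliography}{99}
\bibitem{BCH}
P.~W. Beame, S.~A. Cook, and H.~J. Hoover.
Log depth circuits for division and related problems.
\emph{SIAM J. Comput.}, 15(4), 1986.

\bibitem{BT}
R.~Beigel and J.~Tarui.
On ACC.
\emph{Computational Complexity}, 4, 1994.

\bibitem{GHS}
C.~Gentry, S.~Halevi, and N.~P. Smart.
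Fully homomorphic encryption with polylog overhead.
In \emph{EUROCRYPT}, 2012.

\bibitem{GJ}
\'E.~Grandjean and L.~Jachiet.
Which arithmetic operations can be performed in constant time in the RAM model with addition?
arXiv:2206.13851, 2022.

\bibitem{GM}
T.~Granlund and P.~L. Montgomery.
Division by invariant integers using multiplication.
In \emph{PLDI}, 1994.

\bibitem{GKRST}
F.~Green, J.~K\"obler, K.~W. Regan, T.~Schwentick, and J.~Tor\'an.
The power of the middle bit of a \#P function.
\emph{J. Comput. Syst. Sci.}, 50(3), 1995.

\bibitem{KS}
P.~M. Kogge and H.~S. Stone.
A parallel algorithm for the efficient solution of a general class of recurrence equations.
\emph{IEEE Trans. Computers}, C-22(8), 1973.

\bibitem{LZ}
K.~L\"urwer-Br\"uggemeier and M.~Ziegler.
On faster integer calculations using non-arithmetic primitives.
arXiv:0709.0624, 2007.

\bibitem{Maz}
S.~Mazzanti.
Plain bases for classes of primitive recursive functions.
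\emph{Mathematical Logic Quarterly}, 48(1), 2002.

\bibitem{MP}
D.~Monniaux and A.~Pain.
Formally verified 32- and 64-bit integer division using double-precision floating-point arithmetic.
arXiv:2207.08420, 2022.

\bibitem{Handbook}
J.-M. Muller et al.
\emph{Handbook of Floating-Point Arithmetic}.
Birkh\"auser, second edition, 2018.

\bibitem{Sch}
A.~Sch\"onhage.
Schnelle Multiplikation von Polynomen \"uber K\"orpern der Charakteristik~2.
\emph{Acta Informatica}, 7, 1977.

\bibitem{SP}
J.~M. Shunia and M.~Prunescu.
Short recurrences and straight-line programs for primes.
arXiv:2610.13365, 2026.

\bibitem{SV}
N.~P. Smart and F.~Vercauteren.
Fully homomorphic SIMD operations.
\emph{Designs, Codes and Cryptography}, 71(1), 2014.

\bibitem{TV}
T.~Tao and V.~H. Vu.
\emph{Additive Combinatorics}.
Cambridge University Press, 2006.

\bibitem{Vol}
S.~Volkov.
Finite bases with respect to the superposition in classes of elementary recursive functions.
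Dissertation, Moscow State University. arXiv:1611.04843.
\end{thebibliography}
\end{document}
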